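\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ys}{\mathcal{Y}}

\title{A short termination proof for computing the average inter-sample time
of event-triggered control with an isolated regular cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gleizer and Mazo compute the smallest average inter-sample time (SAIST) of a
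linear periodic event-triggered loop by refining a finite abstraction until an
invariant subspace certifies its cycle of least average. Their main theorem
says that this procedure stops with the exact value if the loop has an
isolated, regular minimizing cycle. We give a short, self-contained proof. A
sliding-window identity replaces the combinatorics of cyclic permutations, and
the connectedness of a line segment replaces the classification of limit sets.
The proof bounds the number of refinements, and it does not need the matrix of
the cycle to be nonsingular or to have irrational rotation angles. When all
sample-to-sample matrices are nonsingular, it gives the original theorem
unchanged. Otherwise the statement needs two provisos, without which we show
it to be false: zero eigenvalues must not serve as certificates, and a loop
whose trajectories all reach the origin needs an extra stopping rule. As in
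the original proof, a pattern counts as transient only if it cannot occur
arbitrarily late.

\medskip
\noindent\emph{Keywords:} event-triggered control, abstractions, minimum mean
cycles
\end{abstract}

\section{INTRODUCTION}

A control loop that shares a network should transmit as seldom as its task
allows. Event-triggered control \cite{tabuada} sends a measurement only when a
condition on the state calls for one, and \emph{periodic event-triggered
control} (PETC) \cite{heemels} evaluates that condition on a fixed clock. The
times between transmissions then depend on the trajectory, so the load on the
network cannot be read off the design. Its worst long-run value is described
by the \emph{smallest average inter-sample time} (SAIST).

Two lines of earlier work bear on this quantity. The first is geometric. Rajan
and Tallapragada \cite{rajan} relate the limiting inter-sample times of
conically partitioned linear systems to eigenspaces of the sample-to-sample
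matrices. Similar dominant-mode arguments are used to study the termination of
linear loops in programs \cite{tiwari,neumann}. The second line is symbolic.
Gleizer and Mazo \cite{hscc} bound the SAIST from below by the least cycle
average of an $l$-complete abstraction \cite{moor}, and increase $l$ until the
minimizing cycle is shown to occur in the actual loop. They later used these
tools to study chaotic traffic \cite{chaos}.

The guarantee for this method is the main theorem of \cite{GM}, Theorem~6
there: the algorithm terminates with the exact SAIST if there is an isolated
smallest-in-average cycle that is regular. The only proof we know is the one
in \cite{GM}, which has two parts. A combinatorial part (Theorems 3 and 4,
Lemmas 1 and 2) shows that the minimizing cycle of a fine abstraction is
unique, through an induction on concatenated cyclic permutations. A geometric
part (Theorem 5, Lemma 3) determines the limit sets of a normalized linear
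iteration, separating real eigenvalues, irrational rotations and rational
rotations. In this paper,
\begin{enumerate}
\item[(i)] we replace the combinatorial part by one computation: on a
minimizing cycle all windows of a certain length $m$ have the same sum, so the
cycle has period $m$;
\item[(ii)] we replace the limit sets by a single limit point, from which
regularity and connectedness give the whole invariant subspace;
\item[(iii)] we deduce the theorem with a bound on $l$, keeping isolation,
mixedness and the boundary condition of \cite{GM}, but dropping nonsingularity
and irrational rotations;
\item[(iv)] we identify two provisos that the statement needs when some
sample-to-sample matrix is singular: zero eigenvalues must be skipped, and
deadbeat loops need a separate stopping rule.
\end{enumerate}

The ingredients are classical. That a nonnegative slack of mean zero must
vanish is the usual optimality argument for minimum mean cycles, and it is
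folklore that constant window sums force periodicity. The limit point comes
from the power method, as in \cite[Lemma 3]{GM}. The closest result is
\cite[Prop.~4]{rajan}, which finds such a point without assuming irrational
rotations. Our contribution is to show that these facts and one connectedness
step suffice. No result of the papers above is used in the proofs. We do not
revisit the separate robustness results of \cite{GM}.

The problem is set up in \S\ref{sec:prob}, and abstractions are recalled in
\S\ref{sec:back}. The window argument is in \S\ref{sec:words}, and the main
theorem is proved in \S\ref{sec:petc}. The examples in \S\ref{sec:ex} delimit
its hypotheses, and \S\ref{sec:conc} concludes.

\subsection{Notation}

The closure and boundary of $\Qs\subseteq\R^n$ are $\cl(\Qs)$ and
$\partial\Qs$. A finite word $\tau$ of numbers has length $|\tau|$, average
$\Avg(\tau)$ and infinite repetition $\tau^\omega$. The \emph{$m$-window at
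position $i$} of a sequence $w=w_0w_1\ldots$ is $w_i\ldots w_{i+m-1}$. For a
nonzero $v\in\Cx^n$, the set
\[
\As(v):=\{\re(cv)\mid c\in\Cx\}
\]
is a line or a plane in $\R^n$. It is the $\R$-span of \cite{rajan}.

\section{PROBLEM STATEMENT}\label{sec:prob}

The loop is $\dot\xi(t)=A\xi(t)+BK\xi(t_i)$ for $t\in[t_i,t_{i+1})$, with state
in $\R^n$ and checking period $1$. Its quadratic triggering rule is given by a
symmetric matrix $Q$ and a largest inter-sample time $\bar k$. Put
\[
M(k):=e^{Ak}+\int_0^k e^{As}\,ds\,BK,\qquad
N(k):=\begin{bmatrix}M(k)\\ I\end{bmatrix}^{\mathsf T}Q
\begin{bmatrix}M(k)\\ I\end{bmatrix}.
\]
With $\Ys:=\{1,\ldots,\bar k\}$, the samples $x_i=\xi(t_i)$ obey
\begin{equation}\label{eq:loop}
x_{i+1}=M(\kappa(x_i))x_i,\qquad
\kappa(x):=\min\{k\in\Ys\mid x^{\mathsf T}N(k)x>0\text{ or }k=\bar k\}.
\end{equation}
We say that $x_0$ \emph{generates} the \emph{behavior}
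$\kappa(x_0)\kappa(x_1)\ldots$, and write $\Bs$ for the set of behaviors
generated by all $x_0\in\R^n$. The SAIST is
\begin{equation}\label{eq:V}
V:=\inf_{w\in\Bs}\ \liminf_{j\to\infty}\frac1j\sum_{i=0}^{j-1}w_i.
\end{equation}
The origin generates $\bar k^\omega$. We call the loop \emph{deadbeat} if every
trajectory of \eqref{eq:loop} reaches the origin in finitely many steps. This
requires some $M(k)$ to be singular.

\medskip
\noindent\textbf{Objective of this paper.} We seek a direct proof that the
algorithm of \cite{GM} stops and returns $V$ when the minimizing cycle is
isolated and regular.

\section{BACKGROUND AND PRELIMINARY RESULTS}\label{sec:back}

In this section and the next, $\Ys$ may be any finite set of numbers and $\Bs$
any nonempty set of infinite sequences over $\Ys$, with $V$ given by
\eqref{eq:V}.

\subsection{Abstractions and their cycles}

\begin{defn}[$l$-complete abstraction \cite{moor,GM}]
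The vertices of the directed graph $\Ss_l$ are the $l$-windows of the elements
of $\Bs$. There is an edge from $a$ to $b$ if the last $l-1$ letters of $a$ are
the first $l-1$ letters of $b$. The output of a vertex is its first letter.
\end{defn}

A \emph{cycle} of $\Ss_l$ is the word $\tau$ of outputs along a closed walk. By
the overlap rule, the vertices of that walk are the $l$-windows of
$\tau^\omega$. Closed walks split into simple ones, so there is a least cycle
average $V_l$, which Karp's algorithm computes \cite{karp}. A cycle attaining
it is a \emph{smallest-in-average cycle} (SAC). We include the proof of the
standard lower bound \cite{hscc}.

\begin{prop}\label{prop:lower}
For every $l\geq1$, $V_l\le V$.
\end{prop}

\begin{proof}
The successive $l$-windows of $w\in\Bs$ form a walk in $\Ss_l$ with outputs
$w$. Its first $j$ steps split into closed walks and a path without repeated
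vertices. Hence $w_0+\dots+w_{j-1}\ge jV_l-C$, with $C$ independent of $j$.
\end{proof}

\subsection{Isolated cycles}

A word is \emph{transient} if the positions at which it occurs in elements of
$\Bs$ have a common upper bound. There are finitely many words of a given
length $m$, so we can fix $L=L(m)\ge0$ such that
\begin{equation}\label{eq:L}
\text{every $m$-window at a position $\ge L$ of an element of $\Bs$ is
non-transient.}
\end{equation}

\begin{defn}[Isolated SAC \cite{GM}]\label{def:iso}
A word $\sigma$ of length $m$ is an \emph{isolated SAC} of $\Bs$ if
\begin{enumerate}
\item[\textup{(H1)}] every non-transient word of length $m$ has average at
least $V$;
\item[\textup{(H2)}] $\sigma^\omega\in\Bs$, and every non-transient word of
length $m$ and average $V$ is a window of $\sigma^\omega$.
\end{enumerate}
\end{defn}

\begin{rem}\label{rem:transient}
The formal definition of transience in \cite{GM} includes this bound on
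positions, and the proofs there use it. So a cycle isolated in that sense
satisfies Definition~\ref{def:iso}. The same paper also paraphrases transience
as occurring only finitely often in each behavior. That property is weaker,
and \S\ref{ex:transient} shows that the main theorem would be false with it.
\end{rem}

\section{MINIMIZING CYCLES OF $l$-COMPLETE ABSTRACTIONS}\label{sec:words}

One computation determines both the value and the minimizing cycles of a fine
abstraction.

\begin{thm}\label{thm:words}
Assume \textup{(H1)}, let $l\ge L+m$, and let $\tau$ be any SAC of $\Ss_l$.
Then $V_l=V$, and $\tau^\omega=\rho^\omega$ for a word $\rho$ of length $m$ and
average $V$. If \textup{(H2)} also holds, then $\sigma=\alpha\beta$ and
$\rho=\beta\alpha$ for some possibly empty words $\alpha,\beta$.
\end{thm}

\begin{proof}
Put $w:=\tau^\omega$, $p:=|\tau|$ and $s_i:=w_i+\dots+w_{i+m-1}$. By
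periodicity, every $m$-window of $w$ is the end of an $l$-window of $w$, which
is a vertex of $\Ss_l$. It therefore occurs in an element of $\Bs$ at a
position $\ge l-m\ge L$, and is non-transient. Thus $s_i\ge mV$ for all $i$,
and Proposition~\ref{prop:lower} gives
\[
mV\le\frac1p\sum_{i=0}^{p-1}s_i=m\Avg(\tau)=mV_l\le mV.
\]
So $V_l=V$ and every $s_i$ equals $mV$. Consequently
\[
w_{i+m}-w_i=s_{i+1}-s_i=0,
\]
and $w=\rho^\omega$, where $\rho$ is the first $m$-window of $w$. Under (H2),
$\rho$ is an $m$-window of $\sigma^\omega$, which is the last claim.
\end{proof}

The equality $V_l=V$ is \cite[Theorem 3]{GM}. The last claim says that
$\tau^\omega$ is the behavior $\sigma^\omega$, up to the starting point of the
cycle. This is the termination statement of \cite[Theorem 4]{GM}, where cycles
are likewise taken up to cyclic permutation.

\section{TERMINATION OF THE SAIST COMPUTATION FOR PETC}\label{sec:petc}

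We return to the loop \eqref{eq:loop}. For $\tau=k_1\ldots k_p$, put
$M_\tau:=M(k_p)\cdots M(k_1)$, with the identity for the empty word. Let
$\Qs_\tau$ be the set of states whose behavior begins with $\tau$. This set is
\emph{homogeneous}, that is, closed under multiplication by nonzero reals. A
state $x$ generates $\tau^\omega$ exactly when $M_\tau^jx\in\Qs_\tau$ for all
$j\ge0$.

\subsection{Certifying a cycle}

\begin{defn}[Certificate]
A \emph{certificate} for $\tau$ is an eigenvector $v\in\Cx^n$ of $M_\tau$, with
nonzero eigenvalue, such that $\As(v)\setminus\{0\}\subseteq\Qs_\tau$.
\end{defn}

\begin{lem}\label{lem:sound}
If $v$ is a certificate for $\tau$, then every nonzero point of $\As(v)$
generates $\tau^\omega$, and its trajectory never reaches the origin.
\end{lem}

\begin{proof}
Let $\lambda\neq0$ be the eigenvalue. Since $M_\tau\re(cv)=\re(c\lambda v)$,
the matrix $M_\tau$ maps $\As(v)$ onto itself, hence bijectively. So it
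preserves $\As(v)\setminus\{0\}\subseteq\Qs_\tau$.
\end{proof}

Following \cite{GM}, a real matrix is \emph{mixed} if its eigenvalues are
simple and two of them have the same modulus only when they are complex
conjugates. For the converse of Lemma~\ref{lem:sound} we assume:
\begin{enumerate}
\item[(R)] $M_\sigma$ is mixed, and
$\As(v)\cap\partial\Qs_\sigma\subseteq\{0\}$ for every eigenvector $v$ of
$M_\sigma$.
\end{enumerate}
In \cite{GM}, $\sigma$ is called \emph{regular} if $M_\sigma$ is mixed and
nonsingular, the arguments of its nonreal eigenvalues are irrational multiples
of $\pi$, and its invariant subspaces keep a positive angle from
$\partial\Qs_\sigma$. Hence every regular word satisfies (R).\footnote{Counting
$\R^n$ among these subspaces would force $\partial\Qs_\sigma\subseteq\{0\}$.
In \S\ref{sec:ex} we read the angle condition as a condition on the subspaces
$\As(v)$. Both readings imply (R).}

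\begin{lem}\label{lem:complete}
If $\sigma$ satisfies \textup{(R)} and some $x$ with $M_\sigma x\ne0$ generates
$\sigma^\omega$, then $\sigma$ has a certificate.
\end{lem}

\begin{proof}
Expand $x$ in eigenvectors, merge conjugate terms and drop zero terms. As
$M_\sigma$ is mixed, this gives
\[
x=\re v_1+\dots+\re v_r,\qquad M_\sigma v_i=\lambda_iv_i,\qquad
|\lambda_1|>\dots>|\lambda_r|,
\]
with $z:=\re v_1\neq0$. Also $\lambda_1\ne0$, since $M_\sigma x\ne0$. For
$u:=\lambda_1/|\lambda_1|$ we have
\begin{equation}\label{eq:power}
\Qs_\sigma\ni|\lambda_1|^{-j}M_\sigma^jx=\re(u^jv_1)+o(1)
\qquad(j\to\infty).
\end{equation}
By the pigeonhole principle on the unit circle, $u^j\to1$ along a subsequence.
So $z\in\cl(\Qs_\sigma)$, and (R) gives $z\in\Qs_\sigma$.

Now take $y\in\As(v_1)\setminus\{0\}$. If $y$ is a multiple of $z$, then
$y\in\Qs_\sigma$ by homogeneity. Otherwise the segment from $z$ to $y$ lies in
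$\As(v_1)\setminus\{0\}$, so it misses $\partial\Qs_\sigma$. It is connected
and starts in $\Qs_\sigma$, so $y\in\Qs_\sigma$. Thus $v_1$ is a certificate.
\end{proof}

\subsection{The algorithm and the main theorem}

\begin{alg}[{after \cite[Algorithm 2]{GM}}]\label{alg}
For $l=1,2,\ldots$, build $\Ss_l$ and pick any SAC $\tau$ of it. If $\tau$ has
a certificate, stop and return $V_l$.
\end{alg}

In \cite{GM} the matrix $M_\tau$ of each candidate is assumed to be mixed. The
subspaces $\As(v)$ are then the finitely many ``basic invariant subspaces''
tested there. Our only change is to skip the eigenvalue zero. This agrees with
\cite[Theorem 5(i)]{GM}, which justifies the test only for nonsingular
$M_\tau$.

\begin{thm}\label{thm:main}
Suppose that the loop \eqref{eq:loop} has an isolated SAC $\sigma$ of length
$m$ that satisfies \textup{(R)}, for instance a regular one. Let $L$ be as in
\eqref{eq:L}.
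\begin{enumerate}
\item[\textup{(i)}] If the loop is not deadbeat, Algorithm~\ref{alg} stops at
some $l\le L+m$ and returns $V$.
\item[\textup{(ii)}] If the algorithm also stops and returns $V_l$ whenever
$V_l=\bar k$, the same conclusion holds whether or not the loop is deadbeat.
\end{enumerate}
\end{thm}

\begin{proof}
(i) If the algorithm stops, then $\tau^\omega\in\Bs$ by Lemma~\ref{lem:sound}.
So $V\le\Avg(\tau)=V_l\le V$, and the answer is correct. It remains to certify
an arbitrary SAC $\tau$ of $\Ss_{L+m}$. Theorem~\ref{thm:words} gives
$\sigma=\alpha\beta$ and $\rho=\beta\alpha$ with $\tau^\omega=\rho^\omega$ and
$\Avg(\sigma)=V$.

\emph{A certificate for $\sigma$.} Let $x$ generate $\sigma^\omega$. If
$M_\sigma x=0$, then $\sigma=\bar k^m$ and $V=\bar k$. In that case, by (H1)
and \eqref{eq:L}, the sample $x_L$ of every trajectory generates
$\bar k^\omega$, and we replace $x$ by $x_L$ on a trajectory that avoids the
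origin. Lemma~\ref{lem:complete} now gives a certificate $v$ for $\sigma$, with
eigenvalue $\lambda\neq0$.

\emph{A certificate for $\tau$.} Put $v':=M_\alpha v$, which is nonzero because
$M_\beta v'=\lambda v$. The matrices $M_\rho=M_\alpha M_\beta$ and
$M_\sigma=M_\beta M_\alpha$ have the same characteristic polynomial, so
$\lambda$ is a simple eigenvalue of $M_\rho$, with eigenvector $v'$. Comparing
prefixes of $\tau^\omega=\rho^\omega$ gives $\tau\rho=\rho\tau$ and
$\tau^m=\rho^{|\tau|}$. By the first identity $M_\tau$ commutes with $M_\rho$,
so $M_\tau v'=\mu v'$ for some $\mu$. By the second,
$\mu^m=\lambda^{|\tau|}\ne0$. Finally, each nonzero point of $\As(v')$ is
$M_\alpha y$ for a nonzero $y\in\As(v)$. By Lemma~\ref{lem:sound}, $y$
generates $\sigma^\omega=\alpha\tau^\omega$, so $M_\alpha y\in\Qs_\tau$. Thus
$v'$ certifies $\tau$.

(ii) The extra rule is correct because $V_l\le V\le\bar k$. A deadbeat loop has
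$V=\bar k$, so the rule applies by $l=L+m$, by Theorem~\ref{thm:words}. Other
loops are covered by (i).
\end{proof}

If every $M(k)$ is nonsingular, there are no zero eigenvalues and the loop is
not deadbeat. Theorem~\ref{thm:main}(i) then contains \cite[Theorem 6]{GM},
with no change to the algorithm.

\begin{rem}\label{rem:deadbeat}
Excluding deadbeat loops from (i) loses no valid case of
\cite[Theorem 6]{GM}. If such a loop meets the hypotheses of that theorem, then
$\sigma=\bar k^m$, and $M(\bar k)$ is nonsingular by regularity. To return
$V=\bar k$, the original algorithm would have to accept a power of the word
$\bar k$, necessarily through a nonzero eigenvalue. Lemma~\ref{lem:sound} would
then give a trajectory that avoids the origin, a contradiction.
\end{rem}

\begin{rem}
Our proof bypasses \cite[Theorem 5]{GM}, but that result also follows. Its
sufficiency part is the argument of Lemma~\ref{lem:sound}, applied to any
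nonzero invariant subspace of a nonsingular $M_\sigma$. For necessity, let
$M_\sigma$ be nonsingular and mixed with irrational rotation angles, and let
$x\neq0$ generate $\sigma^\omega$. Eq.~\eqref{eq:power} did not use the
boundary condition. If $\lambda_1$ is real, $\As(v_1)$ is the line through $z$.
Otherwise the powers of $u$ are dense in the unit circle. In both cases
homogeneity gives $\As(v_1)\subseteq\cl(\Qs_\sigma)$. If only the origin
generates $\sigma^\omega$, one takes the zero subspace.
\end{rem}

\section{EXAMPLES}\label{sec:ex}

These examples are not needed for the proof. In all of them $\bar k=2$ and
$Q=\diag(0,N)$ in block form, so $\Qs_1=\{x\mid x^{\mathsf T}Nx>0\}$ and
$\Qs_2$ is its complement. Planar states are written $x=(a,b)$.

\subsection{A singular matrix with a rational rotation}

Let $J$ be the quarter turn of the plane. Take $n=3$, $A=0$,
$BK=\diag(J/2,0)-I$ and $N=\diag(1,1,-1)$. Then $M(1)=\diag(J/2,0)$ is mixed,
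and its invariant plane and axis meet $\partial\Qs_1$ only at the origin. The
nonzero points of the plane generate $1^\omega$ and never reach the origin. So
Theorem~\ref{thm:main}(i) applies with $\sigma=1$, although $\sigma$ is not
regular.

\subsection{Zero eigenvalues and deadbeat loops}

Take $A=0$, $BK=\diag(-1,-2)$ and $x^{\mathsf T}Nx=a^2-b^2$. Then
$M(1)=\diag(0,-1)$ and $M(2)=\diag(-1,-3)$. Every state is in $\Qs_2$ after one
step, so $\Bs=\{1\,2^\omega,\,2^\omega\}$ and $V=2$. The word $\sigma=2$ is an
isolated SAC. It is regular, because the eigenlines of $M(2)$ are the axes and
$\partial\Qs_2$ consists of the diagonals. However, the SAC of $\Ss_1$ is the
word $1$, and the nonzero points of $\ker M(1)$ lie in $\Qs_1$. A test that
accepts the eigenvalue zero returns the wrong value $1$.

Keeping only the first coordinate gives a deadbeat loop with the same
behaviors. Here $M(2)=-1$ and $\partial\Qs_2$ has no nonzero point, so
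$\sigma=2$ is again isolated and regular. By Remark~\ref{rem:deadbeat}, the
subspace test alone cannot return $V$.

\subsection{Patterns that die out arbitrarily late}\label{ex:transient}

Take $x^{\mathsf T}Nx=b(a-b)$ and
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
BK=\begin{bmatrix}1&0\\-3/2&3\end{bmatrix},\quad\text{so that}\quad
M(1)=\begin{bmatrix}2&0\\0&4\end{bmatrix},\quad
M(2)=\begin{bmatrix}3&0\\1&7\end{bmatrix}.
\]
In terms of the slope $t=b/a$, we have $\Qs_1=\{0<t<1\}$. The slope doubles in
$\Qs_1$. Elsewhere it becomes $(1+7t)/3$, a map that preserves $t\ge1$. Hence
each behavior has finitely many $1$s, and $V=2$. The eigenlines $a=0$ and
$t=-1/4$ of $M(2)$ differ from the boundary lines $t=0$ and $t=1$, so
$\sigma=2$ is regular. With the weaker notion of transience in
Remark~\ref{rem:transient}, it would also be isolated. Yet small positive
slopes produce arbitrarily long runs of $1$s. Thus $V_l=1<V$ for every $l$, and
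the algorithm never stops.

\section{CONCLUSIONS}\label{sec:conc}

The termination theorem of Gleizer and Mazo rests on two elementary facts.
Isolation makes the window sums of a minimizing cycle constant, which
identifies the cycle once $l\ge L+m$. Regularity then places the dominant line
or plane of an orbit, apart from the origin, inside the cone of that cycle. The
only provisos concern zero eigenvalues and deadbeat loops, and neither arises
when the matrices $M(k)$ are nonsingular. The argument gives no estimate of $L$
from the plant data, and it does not address minimizing behaviors that are
aperiodic.

\end{document}
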